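# Self-regularization and empirical priors for a $k$-monotone density

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical prior centered on the nonparametric maximum likelihood estimator has as many mixture components as that estimator does. For each fixed integer $k\ge2$, and iid data from an arbitrary $k$-monotone density $f^\star$, I bound the expected number of components by an explicit integral. It follows that the estimator selects its own model size: its number of components plus $n$ times its squared Hellinger loss is, in expectation, within a factor $O(\log n)$ of the smallest value attained by any finite mixture. If $\log f^\star(X_1)$ has a finite moment of order above $2k$, and the mixing distribution has an absolutely continuous part, then the expected number of components has exact order $n^{1/(2k+1)}$. Under the same moment condition, a Dirichlet prior on the weights of the estimated components gives the posterior concentration rate $n^{-k/(2k+1)}$, with no logarithmic factor.

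## 1 Introduction

Let $X_1,\ldots,X_n$ be independent draws from a density $f^\star$ on $(0,\infty)$. For an integer $k\ge2$, the density is called $k$-monotone if $(-1)^jf^{\star(j)}$ is non-negative, non-increasing and convex for $j=0,\ldots,k-2$; for $k=1$ it need only be non-increasing. The case $k=2$ was studied by Groeneboom et al. (2001), and general $k$ by Balabdaoui and Wellner (2007, 2010). These densities are scale mixtures of a beta kernel (Williamson, 1956), and the maximum likelihood estimator is a mixture with at most $n$ components. The subject of this paper is how many components it actually uses.

The question arises in the empirical Bayes method of Martin (2017), which builds on Martin and Walker (2019). For $k=1$, Martin centers a Dirichlet–Pareto prior on an estimated mixing distribution. His theory uses a sieve estimator with a prescribed number of components, whereas his computations use the unrestricted estimator. His Remark 2 identifies what is needed to close this gap, namely a bound on the support size of the unrestricted estimator. When $k=1$, the estimator comes from a least concave majorant, and this explicit form yields about $\log n$ components for uniform data (Sparre Andersen, 1954) and order $n^{1/3}$ for a smooth, strictly decreasing density (Groeneboom, 2011).

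For $k\ge2$ there is no such formula, and I know of no upper bound of smaller order than $n$. Convergence rates, such as the Hellinger rate $n^{-k/(2k+1)}$ of Gao and Wellner (2009), do not help directly, because they cannot detect components with tiny weights. Upper bounds on the gaps between knots, as considered by Balabdaoui and Wellner (2007), bound the number of components from below. Polyanskiy and Wu (2020) proved that the estimator of a subgaussian normal location mixture has $O(\log n)$ components, and called this *self-regularization*. Han et al. (2026) treat normal mixtures in all dimensions, and Jiang (2026) treats a randomly reweighted estimator. Those results concern an analytic kernel. Here the kernel has finite smoothness, and the support size is typically a power of $n$.

I will show that, for every $k\ge2$, the estimator self-regularizes at every $k$-monotone density. Section 2 describes the estimator and the empirical prior. Section 3 gives a non-asymptotic bound on the support size, an oracle inequality, the exact order of growth under a weak moment condition, and the resulting posterior concentration rates. Section 4 contains the proofs.

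## 2 An empirical prior

Fix an integer $k\ge2$ and put $\gamma=1/(2k+1)$. By Williamson (1956), the $k$-monotone densities are exactly the mixtures
$$
f_\theta(x)=\int\kappa(x\mid\mu)\,\theta(d\mu),\qquad \kappa(x\mid\mu)=k\mu^{-k}(\mu-x)_+^{k-1},
$$
where $\theta$ is a probability measure on $(0,\infty)$. Equivalently,
$$
f_\theta(x)=\frac1{(k-1)!}\int(\mu-x)_+^{k-1}\,\rho_\theta(d\mu),\qquad \rho_\theta(d\mu)=k!\,\mu^{-k}\,\theta(d\mu). \tag{1}
$$
Thus $\rho_\theta=(-1)^kf_\theta^{(k)}$ in the sense of distributions, and $f_\theta$ is a polynomial of degree less than $k$ on any interval that $\theta$ does not charge. I write $\rho$ for the measure belonging to $f^\star$.

The likelihood $L_n(f)=\prod_if(X_i)$ has a maximizer $\hat f$ among $k$-monotone densities, with a discrete mixing distribution having at most $n$ atoms (Balabdaoui and Wellner, 2010). The maximizer is unique (Seregin, 2010). Write
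$$
\hat f=\sum_{s=1}^{S_n}\hat\omega_s\,\kappa(\cdot\mid\hat\mu_s),
$$
with positive weights $\hat\omega_s$ and distinct *atoms* $\hat\mu_s$. The random variable $S_n$ is the support size.

The prior $\Pi_n$ is the sieve-free prior of Martin (2017), with his uniform kernel replaced by $\kappa$. It models $f$ as $\sum_{s\le S_n}\omega_s\kappa(\cdot\mid\mu_s)$, where $\omega,\mu_1,\ldots,\mu_{S_n}$ are independent and

- $\omega$ is Dirichlet with parameters $1+c\hat\omega_s$, for some $c\ge0$;
- $\mu_s$ is Pareto with lower bound $\hat\mu_s$ and shape $\delta\in(0,\infty]$.

The value $\delta=\infty$ means that $\mu_s=\hat\mu_s$. Both $c$ and $\delta$ may depend on $n$. The posterior is $\Pi^n(df)\propto L_n(f)\,\Pi_n(df)$.

## 3 Support size and posterior concentration rate

Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Throughout, $C$ and the constants implicit in $\lesssim$ and $O(\cdot)$ depend only on $k$.

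Call an open interval $B\subset(0,\infty)$ *tame* if
$$
0<\sup_Bf^\star\le2\inf_Bf^\star\qquad\text{and}\qquad n|B|^{2k-1}\rho(B)^2\le\inf_Bf^\star. \tag{2}
$$
Informally, $n$ observations cannot reliably distinguish $f^\star$ from a polynomial on $B$. Subintervals of tame intervals are tame. Where $f^\star(x)>0$, define $r_n(x)=\sup\{s:(x-s,x+s)\text{ is tame}\}$, so that $0<r_n(x)\le x$. Set
$$
R_n=\int_{\{f^\star>0\}}\min\{nf^\star(x),\,1/r_n(x)\}\,dx.
$$
Since $xf^\star(x)\le1$, we always have $R_n\ge1$.

**Theorem 1.** *For every $k$-monotone density $f^\star$ and every $n\ge1$,*
$$
\mathsf E(S_n)+n\,\mathsf E\,h^2(\hat f,f^\star)\le CR_n.
$$

No boundedness or tail condition is imposed. The main content is the bound on $S_n$. The risk bound is an ingredient in its proof, in the spirit of the adaptive bounds of Birgé (1989) and Guntuboyina and Sen (2015). The next two theorems evaluate $R_n$.

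**Theorem 2.** *For every $k$-monotone density $f^\star$, every $n\ge1$, and every mixture $g$ of $m$ kernels $\kappa(\cdot\mid\mu)$,*
$$
R_n\le C\{n\,h^2(f^\star,g)+m\log(1+n/m)\}.
$$

In particular, $\mathsf E(S_n)\lesssim m\log(1+n/m)$ whenever $f^\star$ has $m$ components, whatever their weights and locations. More generally, let $O_n$ be the infimum of $m+nh^2(f^\star,g)$ over all $m$ and all $m$-component mixtures $g$. Since $\hat f$ is one such mixture,
$$
O_n\le\mathsf E\{S_n+nh^2(\hat f,f^\star)\}\le C\,O_n\log(1+n).
$$
So, with no penalty at all, maximum likelihood comes within a logarithmic factor of the best trade-off between size and accuracy, at every $f^\star$.

For the exact order, define
$$
A=\sum_{j\in\mathbb Z}\mathsf P\{2^j\le f^\star(X_1)<2^{j+1}\}^\gamma,\qquad I=\int_{\{f^\star>0\}}\Bigl\{\frac{\rho'(x)^2}{f^\star(x)}\Bigr\}^\gamma dx,
$$
where $\rho'=|f^{\star(k)}|$ is the density of the absolutely continuous part of $\rho$. By Hölder's inequality, $A<\infty$ whenever $\mathsf E|\log f^\star(X_1)|^q<\infty$ for some $q>2k$. This includes all bounded densities with exponential or polynomial tails. Also, $I>0$ exactly when the true mixing distribution has a non-zero absolutely continuous part.

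**Theorem 3.** *If $A<\infty$, then $R_n\le CAn^\gamma$ for all $n$, the integral $I$ is finite, and*
$$
C^{-1}I\le\liminf_{n\to\infty}\frac{\mathsf E(S_n)}{n^\gamma}\le\limsup_{n\to\infty}\frac{\mathsf E(S_n)}{n^\gamma}\le CI.
$$
*If also $I>0$, then $\limsup_n\mathsf P(S_n\le aIn^\gamma)\le Ca^{2k}$ for every $a>0$.*

*Remark 1.* Martin (2017) conjectured, for $k=1$, that his sieve estimator coincides with the unrestricted one. Theorems 1 and 3 determine how many components a sieve needs for this when $k\ge2$, $A<\infty$ and $I>0$. The maximum likelihood estimator among mixtures with at most $m_n$ components equals $\hat f$ with probability tending to one if $m_n/n^\gamma\to\infty$, and with probability tending to zero if $m_n/n^\gamma\to0$. The analogue $m_n\propto(n/\log n)^\gamma$ of his choice is therefore too small.

**Theorem 4.** *For every $k$-monotone density $f^\star$, every $n\ge2$ and every $c\ge0$,*
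$$
\mathsf E\int h^2(f,f^\star)\,\Pi^n(df)\le
\begin{cases}
CR_n/n&\text{if }\delta=\infty,\\
CR_n(\log n)/n&\text{if }1/n\le\delta<\infty.
\end{cases}
$$

When $A<\infty$ and $\delta=\infty$, the posterior therefore concentrates at rate $n^{-k/(2k+1)}$, even if the prior on the weights is uniform. Wang and Ghosal (2023) obtain $(n/\log n)^{-k/(2k+1)}$ for Dirichlet process and finite mixture priors on a bounded interval. For finite $\delta$, the bound here has an extra factor $(\log n)^{1/2}$, slightly larger than theirs. By Theorem 2, the rate is parametric up to logarithmic factors when $f^\star$ is a finite mixture.

## 4 Proofs

### 4.1 General strategy

In Gaussian shape-restricted regression, Stein's identity relates the dimension of the fitted face to the covariance between fit and noise (Meyer and Woodroofe, 2000). I adapt that idea by perturbing the order statistics and differentiating the maximized log-likelihood twice. Integration by parts bounds the second derivative from above. The optimality conditions show that each short block of $k+1$ atoms contributes a fixed amount to it, however tightly the atoms are clustered and however small their weights.

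The first lemma is integration by parts for the Wright–Fisher operator on uniform spacings. For $u\in\mathbb R^N$ and $t\in(0,1)$, define vectors $V_t$ and $b$ by
$$
V_{t,i}=1(t<u_i)-u_i,\qquad b_i=i-(N+1)u_i.
$$

**Lemma 1.** *Let $\Phi:\mathbb R^N\to\mathbb R$ be Lipschitz, with $\Phi(u)+K|u|^2/2$ convex for some $K$. If $u$ is uniformly distributed on $\{0<u_1<\cdots<u_N<1\}$, then*
$$
\mathsf E\int_0^1V_t^\top\,\nabla^2\Phi\;V_t\,dt\le-\mathsf E(b^\top\nabla\Phi).
$$

Here $\nabla\Phi$ and $\nabla^2\Phi$ come from the second-order expansion of $\Phi$, which exists almost everywhere by Alexandrov's theorem (Evans and Gariepy, 1992, Sec. 6.4).

*Proof.* The matrix $G=\int_0^1V_tV_t^\top dt$ has entries $u_i\wedge u_j-u_iu_j$, and $\sum_j\partial G_{ij}/\partial u_j=b_i$ on the simplex. For smooth $\Phi$, therefore,
$$
\operatorname{tr}(G\nabla^2\Phi)+b^\top\nabla\Phi=\operatorname{div}(G\nabla\Phi).
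$$
Column $1$ of $G$ vanishes when $u_1=0$, column $N$ vanishes when $u_N=1$, and columns $i$ and $i+1$ agree when $u_i=u_{i+1}$. Hence $G\nabla\Phi$ is tangent to every face, and the divergence theorem gives the claim with equality.

In general, apply this to mollifications of $\Phi$. Their gradients are uniformly bounded and their Hessians are at least $-K\,\mathrm{Id}$. Both converge wherever $\Phi$ has a second-order expansion, so Fatou's lemma completes the proof. ∎

The second lemma reads the optimality conditions as a quadrature rule. Let $\mathcal M$ be the cone of non-negative multiples of $k$-monotone densities. Optimizing over the multiple shows that $\hat f$ maximizes $\sum_i\log f(X_i)-n\int f$ over $\mathcal M$.

**Lemma 2.** *If $g$ is a linear combination of the functions $(\hat\mu_s-x)_+^{k-1}$ and $(\hat\mu_s-x)_+^{k-2}$, where $(\mu-x)_+^0=1(x<\mu)$, then*
$$
\sum_{i=1}^n\frac{g(X_i)}{\hat f(X_i)}=n\int_0^\infty g. \tag{3}
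$$
*When $k=2$, no atom is an observation. For every $k\ge2$, an interval containing $N$ observations contains at most $k(N+1)$ atoms.*

*Proof.* Differentiating the objective in the direction $(\mu-\cdot)_+^{k-1}$ gives
$$
\Gamma(\mu):=\sum_i\frac{(\mu-X_i)_+^{k-1}}{\hat f(X_i)}-n\int_0^\infty(\mu-x)_+^{k-1}dx\le0,
$$
with equality at the atoms. For $k\ge3$, $\Gamma$ is differentiable. For $k=2$, it is differentiable except at the observations, where its derivative jumps upward, so it cannot have a maximum there. Thus $\Gamma=\Gamma'=0$ at every atom, which is (3).

The B-spline of degree $k-2$ on $k$ consecutive atoms is non-negative and has positive integral. By (3), an observation lies strictly between the first and last of these atoms. The last claim follows. ∎

### 4.2 Localization

For an interval $J$, let $\lambda J$ be the concentric open interval that is $\lambda$ times as long. A *window* is a maximal dyadic interval $J=(j2^l,(j+1)2^l]$ for which $9J$ is tame. The windows form a Whitney-type partition of $\{x>0:f^\star(x)>0\}$. Let $N_J$ be the number of observations in $J$, and put
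$$
\nu_J=\mathsf E(N_J),\qquad \ell_J(f)=n\int_{3J}(\sqrt f-\sqrt{f^\star})^2.
$$
These satisfy
$$
\sum_J\min(1,\nu_J)\le10R_n,\qquad\sum_J\ell_J(f)\le6n\,h^2(f,f^\star). \tag{4}
$$
For the first bound, let $x\in J$. Maximality gives $r_n(x)\le10|J|$, and (2) gives $nf^\star(x)\ge\nu_J/(2|J|)$. For the second, suppose that $3J$ meets $3J'$ and $|J'|\le|J|/4$. Then the dyadic parent $J''$ of $J'$ has $9J''\subset9J$, contradicting maximality. So each point belongs to at most six of the intervals $3J$.

Call $J$ *active* if $\nu_J\ge1$. When working with one active window, I write $\nu=\nu_J$, map $J$ affinely onto $(0,1]$, and multiply all functions by $n|J|/\nu$. In these units $f^\star$ restricts to a probability density on $(0,1]$, and (2) gives
$$
1/2\le f^\star\le2\ \text{ on }(-4,5),\qquad\rho((-4,5))\le\nu^{-1/2}.
$$
The factor $n$ becomes $\nu$ in the objective, in (3), and in the definition of $\ell_J$. Define
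$$
\mathcal C=\{f\in\mathcal M:\ f(-1/2)<8,\ f(3/2)>1/8\},\qquad e(f)=\Bigl\{\frac{1+\ell_J(f)}\nu\Bigr\}^{1/2}.
$$
Note that $f^\star\in\mathcal C$. Let $\|\cdot\|$ be the supremum norm plus the Lipschitz constant, both on $[0,1]$.

**Lemma 3.** *If $f\in\mathcal M\setminus\mathcal C$, then $\ell_J(f)\ge\nu/16$. If $f\in\mathcal C$, then $1/8\le f\le8$ and $|f'|\le16$ on $[0,1]$, and $\|f-f^\star\|\lesssim e(f)$.*

*Proof.* If $f\notin\mathcal C$, then $f\ge8$ on $(-1,-1/2)$ or $f\le1/8$ on $(3/2,2)$, which gives the first claim.

If $f\in\mathcal C$, monotonicity gives $1/8\le f\le8$ on $[-1/2,3/2]$, and convexity gives the derivative bound. Hence $f-f^\star$ has $L_2$ norm $O(e(f))$ on $[-1/2,3/2]$. Let $\sigma=(-1)^kf^{(k)}$. Fix a smooth function $0\le\chi\le1$, supported in $(-1/2,3/2)$ and equal to one on $[0,1]$. Then
$$
\sigma([0,1])\le\int\chi\,d\sigma=\int\chi\,d\rho+\int(f-f^\star)\chi^{(k)}\lesssim e(f).
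$$
By (1), the restriction of $f-f^\star$ to $[0,1]$ is a polynomial of degree less than $k$ plus a remainder of norm $O\{(\sigma+\rho)([0,1])\}=O(e(f))$. The polynomial therefore has $L_2$ norm $O(e(f))$ on $[0,1]$. All norms on these polynomials are equivalent, so the claim follows. ∎

**Lemma 4.** *There is a random variable $Z$, with $\mathsf E(Z)\lesssim R_n$, such that almost surely, for all $k$-monotone densities $f$,*
$$
\log L_n(f)-\log L_n(\hat f)\le Z-\tfrac n4h^2(f,f^\star).
$$

*Proof.* The first step is the standard midpoint device for convex models (van de Geer, 2000). Put $\bar f=(f+f^\star)/2$ and $g_f=(f-f^\star)/(f+f^\star)$. Let $P_n$ and $P$ be the empirical and true distributions. Since $\log(f/\bar f)\le g_f$ and $L_n(\bar f)\le L_n(\hat f)$,
$$
\log L_n(f)-\log L_n(\hat f)\le nP_ng_f,\qquad Pg_f=-\frac12\int\frac{(f-f^\star)^2}{f+f^\star}\le-\frac12h^2(f,f^\star).
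$$
Split $n(P_n-P)g_f$ over the windows. As $|g_f|\le1$, an inactive window contributes at most $N_J+\nu_J$.

On an active window, the supremum norm plus the total variation of $g_f$ is $O(e(f))$. For $f\in\mathcal C$ this follows from Lemma 3. For $f\notin\mathcal C$ we have $e(f)\ge1/4$, and the variation is $O(1)$. Indeed, $f$ and $f^\star$ are monotone, and the partial derivatives of $g_f$ with respect to their values are $O\{(1+f)^{-2}\}$ and $O(1)$, respectively.

Let $D_J$ be the supremum of $n|P_n(B)-P(B)|$ over intervals $B\subset J$. Conditioning on $N_J$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathsf E(D_J^2)\lesssim\nu_J$. By integration by parts, the window contributes at most
$$
CD_J\,e(f)\le\frac{1+\ell_J(f)}{24}+6C^2\frac{D_J^2}{\nu_J}.
$$
Sum over the windows and use (4). The terms $\ell_J(f)/24$ total at most $nh^2(f,f^\star)/4$, and the remaining terms define $Z$. ∎

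### 4.3 Proof of Theorem 1

Taking $f=\hat f$ in Lemma 4 gives $n\,\mathsf Eh^2(\hat f,f^\star)\lesssim R_n$. Let $S(J)$ be the number of atoms in $J$. I will show that every active window satisfies
$$
\mathsf E\,S(J)\lesssim1+\mathsf E\,\ell_J(\hat f). \tag{5}
$$
This is enough. If there are $m$ active windows, their complement consists of at most $m+1$ intervals. By Lemma 2, the expected number of atoms in the complement is at most $k(m+1+\sum_{J\text{ inactive}}\nu_J)$. Adding (5) over the active windows and using (4) gives
$$
\mathsf E(S_n)\lesssim R_n+n\,\mathsf Eh^2(\hat f,f^\star)\lesssim R_n.
$$

Fix an active window, rescale it as above, and write $N=N_J$. If $N\notin[\nu/2,2\nu]$, then $S(J)\le k(N+1)\lesssim(N-\nu)^2/\nu$, and this last quantity has expectation at most one. So I may condition on a value $N\in[\nu/2,2\nu]$ and on the observations outside $J$. All expectations in the rest of the proof are conditional.

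*Step 1: the profile likelihood.* Relabel the observations in $J$ as $X_1<\cdots<X_N$. Let $F(x)=\int_0^xf^\star$ and $Q=F^{-1}$, both on $[0,1]$. The vector $u=(F(X_i))_{i\le N}$ has the distribution in Lemma 1. The derivative $Q'$ takes values in $[1/2,2]$ and has Lipschitz constant $O(1)$.

For $f\in\mathcal C$, put $\psi_f=\log f\circ Q$, so that
$$
\psi_f'=(f'\circ Q)\cdot\frac{Q'}{f\circ Q}.
$$
The first factor is bounded and non-decreasing. The second is positive, bounded and Lipschitz. These bounds are uniform in $f\in\mathcal C$. Hence $\psi_f$ is $C$-Lipschitz and $\psi_f(t)+Ct^2/2$ is convex, and both properties persist when $\psi_f$ is extended linearly to $\mathbb R$. Define
$$
\Phi(u)=\sup_{f\in\mathcal C}\Bigl\{\sum_{i=1}^N\psi_f(u_i)+\sum_{X\notin J}\log f(X)-\nu\int f\Bigr\},
$$
where the second sum is over the observations outside $J$. This function is finite, since $f^\star\in\mathcal C$ and the unrestricted maximum is finite. Its partial derivatives are bounded by $C$, and $\Phi(u)+C|u|^2/2$ is convex. Whenever $\hat f\in\mathcal C$, the supremum is attained at $\hat f$.

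*Step 2: the upper bound.* Write $\psi^\star=\psi_{f^\star}$. For almost every $u$,
$$
\max_i|\partial_i\Phi(u)-\psi^{\star\prime}(u_i)|\lesssim e(\hat f). \tag{6}
$$
If $\hat f\notin\mathcal C$, this holds because $e(\hat f)\ge1/4$. If $\hat f\in\mathcal C$, then $\Phi(y)-\sum_i\psi^\star(y_i)$ is touched from below, at $y=u$, by a constant plus $\sum_i(\psi_{\hat f}-\psi^\star)(y_i)$. By Lemma 3, $\psi_{\hat f}-\psi^\star$ has Lipschitz constant $O(e(\hat f))$ on $[0,1]$, and (6) follows.

Given that one of $N$ independent uniform variables equals $t$, its expected rank is $1+(N-1)t$. Therefore
$$
\mathsf E\sum_ib_i\,\psi^{\star\prime}(u_i)=N\int_0^1(1-2t)\,\psi^{\star\prime}(t)\,dt=O(N).
$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathsf E\max_ib_i^2\lesssim N$. Moreover,
$$
2e(\hat f)\max_i|b_i|\le1+\ell_J(\hat f)+\nu^{-1}\max_ib_i^2.
$$
Combining these facts with (6) and Lemma 1,
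$$
\mathsf E\int_0^1V_t^\top\nabla^2\Phi\,V_t\,dt\lesssim\nu\{1+\mathsf E\,\ell_J(\hat f)\}. \tag{7}
$$

*Step 3: the contribution of the atoms.* Fix $u$ at which $\Phi$ has a second-order expansion and $\hat f\in\mathcal C$. Divide the atoms in $(0,1)$ into blocks of $k+1$ consecutive atoms, discarding at most $k$. Retain the blocks whose width is at most $w_0$, a small constant depending only on $k$. The blocks span disjoint intervals, so at least $S(J)/(k+1)-2-1/w_0$ are retained.

For a retained block $m_0<\cdots<m_k$ of width $w=m_k-m_0$, let $g$ be the B-spline of degree $k-1$ on these knots. I use the following standard facts (de Boor, 2001, Chs. IX–X).

- The function $g$ is a linear combination of the $(m_j-x)_+^{k-1}$, and vanishes outside $[m_0,m_k]$.
- It satisfies $0\le g\le1$ and $\int g=w/k$.
- Its derivative is $g'=M_1-M_2$, where $M_1$ and $M_2$ are non-negative linear combinations of the $(m_j-x)_+^{k-2}$ in the sense that $M_1,M_2\ge0$ as functions, each is supported in $[m_0,m_k]$, and each has integral one.

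The identity
$$
(x-m_0)(m_j-x)_+^{k-2}=(m_j-m_0)(m_j-x)_+^{k-2}-(m_j-x)_+^{k-1}
$$
shows that (3) applies to $(x-m_0)g'(x)$, as well as to $g$, $M_1$ and $M_2$. Thus, with $g$, $g'$ and $\hat f$ evaluated at $X_i$,
$$
\sum_i\frac g{\hat f}=\frac{\nu w}k,\qquad\sum_i\frac{g'}{\hat f}=0,\qquad\sum_i\frac{(X_i-m_0)g'}{\hat f}=-\frac{\nu w}k,\qquad\sum_i\frac{|g'|}{\hat f}\le2\nu. \tag{8}
$$

Index the retained blocks by $a$, and put
$$
z_a=(g_a/\hat f)\circ Q,\qquad H_a=\sum_iz_a(u_i)^2,\qquad T_a(V)=\sum_iz_a'(u_i)V_i.
$$
The derivatives exist at each $u_i$; for $k=2$ this uses Lemma 2. By (8), $0<H_a\le8\nu w_a/k$.

Fix $V\in\mathbb R^N$ and real numbers $\tau_a$. For small $|s|$, the function $\hat f+s\sum_a\tau_ag_a$ belongs to $\mathcal C$, since its weights remain positive and it agrees with $\hat f$ outside $J$. Using it as a candidate in $\Phi(u+sV)$, and recalling that the $g_a$ have disjoint supports, we get
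$$
\begin{aligned}
\Phi(u+sV)-\Phi(u)\ge{}&\sum_i\{\psi_{\hat f}(u_i+sV_i)-\psi_{\hat f}(u_i)\}\\
&+\sum_a\Bigl[\sum_i\log\{1+s\tau_az_a(u_i+sV_i)\}-s\tau_a\nu\int g_a\Bigr].
\end{aligned}
$$
Add the same inequality with $-s$ in place of $s$, divide by $s^2$, and let $s\to0$. This gives
$$
V^\top\nabla^2\Phi\,V\ge-C|V|^2+\sum_a\{2\tau_aT_a(V)-\tau_a^2H_a\}.
$$
Choose $V=V_t$ and $\tau_a=T_a(V_t)/H_a$, and integrate over $t$:
$$
\int_0^1V_t^\top\nabla^2\Phi\,V_t\,dt\ge-CN+\sum_a\frac1{H_a}\int_0^1T_a(V_t)^2\,dt. \tag{9}
$$

*Step 4: dilating a block.* Fix one block and drop the index $a$. Let $p=F(m_k)-F(m_0)\le2w$. Only observations in $[m_0,m_k]$ enter $T$, so
$$
\int_{F(m_0)}^{F(m_k)}T(V_t)\,dt=\sum_i\Bigl(\frac g{\hat f}\Bigr)'(X_i)\,v(X_i),\qquad v(x)=\frac{F(x)-F(m_0)-pF(x)}{f^\star(x)}.
$$
On $[m_0,m_k]$ we have $v=O(w)$ and, almost everywhere, $v'=1-p-vf^{\star\prime}/f^\star=1+O(w)$. Consequently
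$$
v(x)=v(m_0)+(x-m_0)+O(w^2).
$$
The relations (8) now give
$$
\sum_i\frac{g'v}{\hat f}(X_i)=-\frac{\nu w}k+O(\nu w^2),\qquad\sum_i\frac{g\hat f'v}{\hat f^2}(X_i)=O(\nu w^2).
$$
If $w_0$ is small enough, the integral of $T(V_t)$ above has absolute value at least $\nu w/(2k)$. By the Cauchy–Schwarz inequality,
$$
\frac1H\int_0^1T(V_t)^2\,dt\ge\frac{\{\nu w/(2k)\}^2}{(8\nu w/k)(2w)}=\frac\nu{64k}.
$$

So each retained block contributes at least $\nu/(64k)$ to (9). When $\hat f\notin\mathcal C$, the left side of (9) is still at least $-CN$, by Step 1. Comparison with (7) yields
$$
\mathsf E\{S(J)\,1(\hat f\in\mathcal C)\}\lesssim1+\mathsf E\,\ell_J(\hat f).
$$
Finally, if $\hat f\notin\mathcal C$, then Lemmas 2 and 3 give $S(J)\le k(N+1)\lesssim\nu\lesssim\ell_J(\hat f)$. This proves (5), and hence the theorem. ∎

### 4.4 Proof of Theorem 2

Let $d(x)$ be the distance from $x$ to the set consisting of zero and the atoms of $g$. Let $M$ be the centered Hardy–Littlewood maximal function of $|\sqrt{f^\star}-\sqrt g|$, extended by zero to the negative half-line. The maximal theorem (Stein, 1970, Ch. I) gives $\int M^2\lesssim h^2(f^\star,g)$. I claim that, wherever $f^\star(x)>0$ and $d(x)>0$,
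$$
\min\{nf^\star(x),1/r_n(x)\}\lesssim\min\{ng(x),1/d(x)\}+nM(x)^2. \tag{10}
$$

Let $\eta>0$ be a small constant depending on $k$. By continuity, $|\sqrt{f^\star(x)}-\sqrt{g(x)}|\le M(x)$. If $M(x)\ge\eta\sqrt{g(x)}$, then $f^\star(x)\lesssim M(x)^2$ and (10) holds.

Otherwise, put $s=\eta\min\{d(x),1/(nM(x)^2)\}$. On $(x-3s,x+3s)$, the function $g$ is a polynomial of degree less than $k$, and $g/g(x)$ lies between $(1-3\eta)^{k-1}$ and $(1+3\eta)^{k-1}$. Each of the intervals $(x-3s,x-2s)$ and $(x+2s,x+3s)$ contains a point at which $|\sqrt{f^\star}-\sqrt g|\le6M(x)$. Since $f^\star$ is monotone, for small $\eta$ we obtain
$$
\tfrac34g(x)\le f^\star\le\tfrac43g(x)\quad\text{on }(x-2s,x+2s).
$$
Take a smooth $\chi\ge0$, supported in this interval and equal to one on $B=(x-s,x+s)$, with $|\chi^{(k)}|\lesssim s^{-k}$. Then
$$
\rho(B)\le\int(f^\star-g)\chi^{(k)}\lesssim s^{1-k}\sqrt{g(x)}\,M(x).
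$$
Hence $n|B|^{2k-1}\rho(B)^2\lesssim\eta\,g(x)$, and $B$ is tame if $\eta$ is small enough. Thus $1/r_n(x)\lesssim1/d(x)+nM(x)^2$. Together with $f^\star(x)\le\frac43g(x)$, this proves (10).

It remains to integrate $\min(ng,1/d)$, which vanishes beyond the last atom. Zero and the atoms delimit $m$ intervals. Let $(\alpha,\beta)$ be one of them, with probability $p$ under $g$. On this interval, $g(x)\ge g(\alpha+)\{(\beta-x)/(\beta-\alpha)\}^{k-1}$, so $g\le g(\alpha+)\le kp/(\beta-\alpha)$. Its contribution to the integral is therefore $O\{\log(1+np)\}$. By concavity of the logarithm, the $m$ contributions sum to $O\{m\log(1+n/m)\}$. ∎

### 4.5 Proof of Theorem 3

*Upper bound.* Let $E_j=\{x>0:2^j\le f^\star(x)<2^{j+1}\}$, which is an interval or is empty. For $x$ in its interior, let $d(x)$ now be the distance to its endpoints, and let
$$
M(x)=\sup_{0<s\le d(x)/2}\frac{\rho((x-s,x+s))}{2s}.
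$$
The interval $(x-s,x+s)$ is tame if $s\le d(x)/2$ and $n(2s)^{2k+1}M(x)^2\le f^\star(x)/2$. Since $\min(y,z)\le y^\gamma z^{1-\gamma}$, it follows that
$$
n^{-\gamma}\min(nf^\star,1/r_n)\lesssim(f^\star)^\gamma d^{\gamma-1}+(M^2/f^\star)^\gamma. \tag{11}
$$
The first term on the right has integral $O\{(2^j|E_j|)^\gamma\}$ over $E_j$.

For the second term, consider the set $\{x\in E_j:s<d(x)\le2s\}$, whose length is at most $2s$. On this set, $M$ involves only the mass of $\rho$ lying at least $s/2$ to the right of the left endpoint of $E_j$. By (1), that mass is $O(2^js^{1-k})$. The weak $(1,1)$ maximal inequality bounds the length of the part where $M>y$ by $C2^js^{1-k}/y$. Since $2\gamma<1$, integrating this bound shows that the second term in (11) has integral at most
$$
C2^{-j\gamma}s^{1-2\gamma}(2^js^{1-k})^{2\gamma}=C(2^js)^\gamma
$$
over the set. Summing over dyadic $s\le|E_j|$ again gives $O\{(2^j|E_j|)^\gamma\}$. Now $2^j|E_j|\le\mathsf P(X_1\in E_j)$, so the right side of (11) has total integral $O(A)$. In particular, $R_n\le CAn^\gamma$.

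At almost every $x$ with $f^\star(x)>0$, we have $\rho((x-s,x+s))/(2s)\to\rho'(x)$ as $s\to0$. By (2), at such a point
$$
n^{-\gamma}/r_n(x)\to2\{\rho'(x)^2/f^\star(x)\}^\gamma. \tag{12}
$$
Dominated convergence gives $n^{-\gamma}R_n\to2I<\infty$. Theorem 1 then yields
$$
\limsup_n n^{-\gamma}\,\mathsf E\{S_n+nh^2(\hat f,f^\star)\}\le CI. \tag{13}
$$

*Lower bound.* Assume $I>0$. For real $t>0$, define $r_t$ by replacing $n$ with $t$ in (2). Let $B_t(x)$ be the open interval of length $r_t(x)$ centered at $x$. The function $r_t$ is 1-Lipschitz, since tameness passes to subintervals. If $y\in B_t(x)$, then $r_t(x)/2<r_t(y)<3r_t(x)/2$. Hence
$$
\int_{\{f^\star>0\}}\frac{1\{y\in B_t(x)\}}{r_t(x)}\,dx\le3\quad\text{for every }y. \tag{14}
$$

Let $\lambda_t(x)$ be the $L_1(B_t(x))$ distance from $f^\star$ to the polynomials of degree less than $k$, and let $p_t(x)=\mathsf P\{X_1\in B_t(x)\}$. If $B_t(x)$ contains no atom, then $\hat f$ is such a polynomial there. Writing $H=\int_{B_t(x)}(\sqrt{\hat f}-\sqrt{f^\star})^2$, we then have $\lambda_t(x)\le H+2\{Hp_t(x)\}^{1/2}$, so
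$$
H\ge\xi_t(x):=\min\Bigl\{\frac{\lambda_t(x)}2,\ \frac{\lambda_t(x)^2}{16p_t(x)}\Bigr\}.
$$

At almost every $x$ with $\rho'(x)>0$, the monotone function $f^{\star(k-1)}$ is differentiable, so $f^\star$ has a Taylor expansion of order $k$. For large $t$ this gives $\lambda_t(x)\ge C^{-1}\rho'(x)r_t(x)^{k+1}$. Also $p_t(x)\sim f^\star(x)r_t(x)$. By (12), therefore, $\liminf_tt\,\xi_t(x)\ge2c_0$, where $c_0>0$ depends only on $k$. Fatou's lemma and (12) show that
$$
K_t:=\int_{\{f^\star>0\}}\frac{1\{t\,\xi_t(x)\ge c_0\}}{r_t(x)}\,dx\ge\{2I-o(1)\}\,t^\gamma.
$$
Whenever the indicator equals one, either $B_t(x)$ contains an atom or $tH/c_0\ge1$. Integrating with the help of (14) gives
$$
K_t\le3S_n+3t\,h^2(\hat f,f^\star)/c_0.
$$
Take $t=\eta n$ for a fixed $\eta>0$. Then
$$
S_n\ge\{\tfrac23-o(1)\}\,I\eta^\gamma n^\gamma-\frac\eta{c_0}\,nh^2(\hat f,f^\star), \tag{15}
$$
where the $o(1)$ term is deterministic. Taking expectations, using (13), and choosing $\eta$ small proves the lower bound on $\mathsf E(S_n)$.

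Markov's inequality, applied to (15) and (13), also gives
$$
\limsup_n\mathsf P(S_n\le I\eta^\gamma n^\gamma/3)\le C\eta^{1-\gamma}.
$$
Setting $a=\eta^\gamma/3$ and noting that $(1-\gamma)/\gamma=2k$ completes the proof. ∎

### 4.6 Proof of Theorem 4

Put $\Delta(f)=\log L_n(\hat f)-\log L_n(f)$. By Lemma 4, $nh^2(f,f^\star)/4\le Z+\Delta(f)$. In view of Theorem 1, it suffices to bound the posterior mean of $\Delta$ by $CS_n$ when $\delta=\infty$, and by $CS_n\log n$ otherwise.

The Dirichlet density $\pi(\omega)\propto\prod_s\omega_s^{c\hat\omega_s}$ is log-concave and is maximized at $\hat\omega$. So, for $\eta\in(0,1)$, the map
$$
\omega\mapsto(1-\eta)\hat\omega+\eta\omega \tag{16}
$$
sends the simplex into itself, does not decrease $\pi$, and has Jacobian $\eta^{S_n-1}$.

Suppose that $\delta=\infty$. Then $\Delta$ is a convex function of $\omega$ that vanishes at $\hat\omega$. Changing variables by (16), with $\eta=1/2$, gives
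$$
\int e^{-\Delta}\pi\,d\omega\ge2^{-S_n}\int e^{-\Delta/2}\pi\,d\omega.
$$
Thus $\int e^{\Delta/2}d\Pi^n\le2^{S_n}$, and Jensen's inequality gives $\int\Delta\,d\Pi^n\le2S_n\log2$.

Now suppose that $1/n\le\delta<\infty$. Consider the event that, for every $s$,
$$
\omega_s\ge(1-1/n)\hat\omega_s\quad\text{and}\quad\hat\mu_s\le\mu_s\le(1+1/n)\hat\mu_s.
$$
By (16), with $\eta=1/n$, the conditions on $\omega$ have prior probability at least $n^{-S_n}$. Each condition on $\mu_s$ has probability $1-(1+1/n)^{-\delta}\ge1/(4n^2)$.

For $\mu\ge\hat\mu_s$ we have $\kappa(x\mid\mu)\ge(\hat\mu_s/\mu)\,\kappa(x\mid\hat\mu_s)$. On the event above, therefore, $e^{-\Delta}\ge\{(n-1)/(n+1)\}^n\ge1/9$. It follows that
$$
\int e^\Delta\,d\Pi^n\le\Bigl(\int e^{-\Delta}\,d\Pi_n\Bigr)^{-1}\le9(4n^3)^{S_n}.
$$
Jensen's inequality gives $\int\Delta\,d\Pi^n\lesssim S_n\log n$. ∎

## 5 Conclusion

For each integer $k\ge2$, the support size of the $k$-monotone maximum likelihood estimator is controlled by the same quantity $R_n$ that controls its risk. An empirical prior can therefore be centered on the unrestricted estimator, with no sieve to choose, and its posterior adapts to the complexity of the true density.

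The results assume a correctly specified model, and their constants depend on $k$. I have not shown that $S_n/n^{1/(2k+1)}$ converges, although Theorem 3 suggests a limit proportional to $I$. Nor have I shown that the logarithms in Theorem 2 and in the second case of Theorem 4 are necessary. The frequentist coverage of credible sets, which Martin (2017) raises for $k=1$, is not addressed by these concentration bounds.
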